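# Understanding Biased Momentum Corrections: A Threshold at Relative Error $1/\sqrt2$

Claude

*Autonomous unpublished manuscript*

## Abstract

MARS improves a momentum estimator by adding a scaled prediction of how the gradient has changed. We ask how biased this prediction can be and still improve the convergence rate. Let the objective be $L$-smooth and bounded below, and let its stochastic gradients have bounded variance. Suppose that, for every pair of points, the mean of the scaled correction predicts the gradient difference with relative error at most $\rho$. If $\rho<1/\sqrt2$ and the noise of the correction satisfies a similarity condition, an anchored variant of MARS finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-3})$ oracle calls, as in the unbiased case. If $\rho>1/\sqrt2$, then $\Omega(\epsilon^{-4})$ stochastic gradients are necessary, even when corrections are noiseless and free. This lower bound covers zero-respecting algorithms, and randomized algorithms whose query norms and call counts are bounded independently of the dimension. With noiseless oracles, the number of exact gradients jumps at the same threshold from $\mathcal O(\log(1/\epsilon))$ to $\Omega(\epsilon^{-2})$. For the same algorithms, corrections between points at distance $\mathcal O(\epsilon/L)$ cannot improve the rate at any fixed $\rho>0$. The threshold concerns objectives that are only bounded below: under quadratic growth and with noiseless oracles, every $\rho<1$ suffices.

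## 1. Introduction

We study the nonconvex stochastic problem

$$\min_{x\in\mathbb R^n} f(x):=\mathbb E_\xi[f_\xi(x)],\tag{1}$$

and seek a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. If $f$ is smooth and the gradient noise has bounded variance, SGD needs $\mathcal O(\epsilon^{-4})$ samples. No method does better without further information (Arjevani et al., 2023).

### 1.1. Variance Reduction

The further information used by variance reduction is an estimate of

$$d(x,y):=\nabla f(x)-\nabla f(y).$$

Such an estimate lets an old gradient be reused at a new point. When it is unbiased and its noise is proportional to $\|x-y\|$, SPIDER (Fang et al., 2018) and momentum-based variance reduction (MVR; Cutkosky & Orabona, 2019) reach the rate $\epsilon^{-3}$.

### 1.2. MARS

Write $C_\xi(x,y)$ for the estimate of $d(x,y)$, and call it the *correction*. MARS (Yuan et al., 2025) multiplies the correction by a scale $\gamma$:

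$$x_{t+1}=x_t-\eta g_t,\qquad g_{t+1}=(1-\beta)\big(g_t+\gamma C_\xi(x_{t+1},x_t)\big)+\beta\nabla f_\xi(x_{t+1}).\tag{2}$$

Shulgin et al. (2026) analyze (2) for $C_\xi(x,y)=\nabla f_\xi(x)-\nabla f_\xi(y)$. They measure the quality of the scaled correction by the $\gamma$-*similarity* constant, the smallest $\delta_\gamma$ with $\mathbb E\|\gamma C_\xi(x,y)-d(x,y)\|^2\le\delta_\gamma^2\|x-y\|^2$. Their complexity bound is

$$\mathcal O\left(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta}{\epsilon^2}+\frac{\delta_\gamma\Delta\sigma}{\epsilon^3}+\frac{|\gamma-1|L\Delta\sigma^2}{\epsilon^4}\right),\tag{3}$$

where $\sigma^2$ bounds the gradient variance and $\Delta$ bounds the initial gap.

### 1.3. Limitations of the Existing Theory

For this unbiased correction, the worst-case rate is already known. The better of SGD and MVR matches the lower bound of Fradin et al. (2026) for zero-respecting methods.

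The idea behind $\gamma$-similarity is more general: a correction should be useful if, after scaling, it predicts the change in the gradient. That idea also applies to corrections that are compressed, miscalibrated, or produced by a cheaper model. Such corrections are biased, and no scale removes the bias.

In (3), the scaled correction has bias $|\gamma-1|\,\|d\|$, and this bias produces the $\epsilon^{-4}$ term. Analyses of proxy losses have a term of the same kind (Woodworth et al., 2023; Chayti & Karimireddy, 2024). By these bounds, a correction with a fixed relative bias saves only a constant factor over SGD, however small the bias is. This leaves a basic question: *how accurately must a scaled correction predict the change in the gradient in order to improve the rate?*

## 2. Contributions

We show that the correction must explain more than half of the squared change. Throughout, $f$ is smooth and bounded below, gradient noise has bounded variance, and $\rho$ bounds the relative bias of the scaled correction over all pairs of points.

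- **Below the threshold, bias costs only a constant factor.** For $\rho<1/\sqrt2$, Anchored MARS attains the $\epsilon^{-3}$ rate of unbiased variance reduction, provided the correction noise satisfies Assumption 3 (Theorem 1). Under a variance bound alone, it attains $\epsilon^{-10/3}$ (Corollary 1).

- **Above the threshold, the correction cannot improve the worst-case rate.** For $\rho>1/\sqrt2$, the rate of SGD is optimal even with free, noiseless corrections (Theorem 2a). This holds for zero-respecting algorithms and for randomized algorithms with dimension-independent bounds on query norms and call counts.

- **Long-range corrections are necessary.** The same algorithms need $\Omega(\epsilon^{-4})$ gradients at every fixed $\rho>0$ if they only request corrections between points at distance $\mathcal O(\epsilon/L)$ (Theorem 2c).

- **Quadratic growth moves the threshold to 1.** With noiseless oracles and quadratic growth, logarithmically many exact gradients suffice for every $\rho<1$ (Proposition 1).

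The table summarizes Theorems 1 and 2. Its lower bounds apply to the algorithm classes just named.

| Relative bias | Exact gradients needed, noiseless corrections | Total calls, noisy oracles |
|---|---|---|
| $\rho<1/\sqrt2$ | $\mathcal O(\log(1/\epsilon))$ | $\mathcal O(\epsilon^{-3})$ |
| $\rho=1/\sqrt2$ | $\Omega(\epsilon^{-1})$ | not determined |
| $\rho>1/\sqrt2$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-4})$ |

## 3. Related Works

**Unbiased corrections.** Our algorithm combines the anchors of SVRG (Johnson & Zhang, 2013) with the recursion of SARAH (Nguyen et al., 2017) and SPIDER. The exponent $10/3$ in Corollary 1 is the one obtained for unbiased corrections by Lei et al. (2017).

**Biased corrections.** Woodworth et al. (2023) and Chayti & Karimireddy (2024) use an auxiliary loss whose gradient differences have error proportional to $\|x-y\|$. Chayti & Jaggi (2026) study cheap predictors for momentum transport, and bound the bias of a scaled correction in terms of the step length. We allow an additional error proportional to $\|d(x,y)\|$. For differences of a fixed operator, a relative condition of this form is Campanato's (1994) notion of nearness. We know of no earlier oracle bounds for corrections under such a condition.

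**Relative errors in gradients.** If the gradient itself is known with relative error, any error below 1 is tolerable (Ajalloeian & Stich, 2020). EF21 (Richtárik et al., 2021) tolerates any contractive compressor, because the sender knows the true gradient and compresses its difference from the current estimate. Our oracle only reports differences between two points, so this feedback is unavailable.

**Lower bounds.** We use the zero-chain method and a sign-symmetric coupling from Carmon et al. (2020), Bernoulli hiding from Arjevani et al. (2023), and random directions as in Woodworth & Srebro (2016). The new ingredient is a chain whose next gradient coordinate is a Lipschitz function of the gradient coordinates already known. We build it with Hopf's (1965) formula for Hamilton–Jacobi equations.

## 4. Notations and Assumptions

### 4.1. Notations

Norms are Euclidean, and $\Delta$ is an upper bound on $f(x_0)-f_{\inf}$. A *gradient call* draws a fresh sample $\xi$ and returns $\nabla f_\xi(x)$. A *correction call* draws a fresh sample and returns $C_\xi(x,y)$ at one or two chosen pairs. We put $C:=\mathbb E_\xi C_\xi$ and $Z_\xi:=C_\xi-C$.

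### 4.2. Assumptions

**Assumption 1** (Smoothness). The gradient of $f$ is $L$-Lipschitz, and $f_{\inf}:=\inf f>-\infty$.

**Assumption 2** (Gradient noise). For all $x$, $\mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3** (Correction noise). For all $x,x',y$, we have $Z_\xi(y,y)=0$ and

$$\mathbb E\|Z_\xi(x,y)-Z_\xi(x',y)\|^2\le\delta^2\|x-x'\|^2 .$$

For $C_\xi(x,y)=\nabla f_\xi(x)-\nabla f_\xi(y)$, Assumption 3 is the standard similarity condition. In general, we assume no similarity for the losses $f_\xi$ themselves.

## 5. Relative Similarity

**Definition 1.** Let $\gamma>0$ and $\rho,\zeta\ge0$. A correction is $(\gamma,\rho,\zeta)$-*similar* if, for all $x,y$,

$$\|\gamma C(x,y)-d(x,y)\|\le\rho\,\|d(x,y)\|+\zeta\,\|x-y\|.\tag{4}$$

The mean $C$ need not be continuous, and it need not satisfy $C(x,z)=C(x,y)+C(y,z)$. The case $\rho=0$ is the usual absolute bound on the bias.

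**Example 1** (Compression). Let $C=\mathcal C(d)$, where $\mathcal C$ is deterministic and $\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$. Then (4) holds with $\gamma=1$, $\zeta=0$ and $\rho=\sqrt{1-\alpha}$. The condition $\rho<1/\sqrt2$ reads $\alpha>1/2$.

**Example 2** (Miscalibration). Let $C=Q(x,y)\,d(x,y)$, where $Q(x,y)$ is an unknown symmetric matrix with spectrum in $[\lambda_-,\lambda_+]\subset(0,\infty)$. The scale $\gamma=2/(\lambda_-+\lambda_+)$ gives $\zeta=0$ and $\rho=(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$. This is below $1/\sqrt2$ whenever $\lambda_+/\lambda_-<3+2\sqrt2$. Without scaling, the relative error can be arbitrarily large.

To see where $1/\sqrt2$ comes from, let the old and new gradients be orthogonal unit vectors. Their difference has length $\sqrt2$, so an error of relative size $1/\sqrt2$ can erase the new gradient entirely.

A single old gradient can be worse than orthogonal, since it can be opposite to the new one. The next lemma shows that a suitable average of old gradients is almost as good as an orthogonal one. Define the triangular weights

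$$\omega_j=\frac{2(W+1-j)}{W(W+1)},\qquad j=1,\dots,W,\tag{5}$$

which sum to one.

**Lemma 1.** *Every finitely supported sequence $(u_k)_{k\in\mathbb Z}$ in a real Hilbert space satisfies*

$$\sum_k\sum_{j=1}^W\omega_j\|u_k-u_{k-j}\|^2\le2\Big(1+\frac1W\Big)\sum_k\|u_k\|^2 .$$

This is a form of the classical positivity of the Fejér kernel.

## 6. Convergence of Anchored MARS

Unrolling (2) shows that MARS averages old gradients, each carried to the current point by a sum of short corrections. Every short correction can add bias.

Algorithm 1 instead keeps a few *anchors* $y_i$ and uses the increments $C_\xi(x_{t+1},y_i)-C_\xi(x_t,y_i)$. Their means telescope, so each old gradient carries the bias of just one correction. For ordinary gradient differences, these increments coincide with those of MARS.

The algorithm runs in epochs. Given integers $m$ and $B$, their lengths and batch sizes are

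$$m_1=\min\{m,W^2\},\qquad m_{k+1}=\min\big\{m,\ m_k+\lfloor m_k/W^2\rfloor\big\},\qquad B_k=\big\lceil B\sqrt{m_k/m}\,\big\rceil.\tag{6}$$

For $k\le0$, we set $m_k=m_1$ and $B_k=B_1$. The short initial epochs limit the damage caused by a large gradient at $x_0$.

---

**Algorithm 1** Anchored MARS

---

1. **Input:** $x_0$, scale $\gamma$, stepsize $\eta$, and integers $W,m,B,T_0$.
2. Set $y_i=x_0$ for $i\le0$. These anchors share one estimator $v^i$, initialized as the mean of $B_1$ stochastic gradients at $x_0$.
3. **For** epochs $k=1,2,\dots$, until at least $T_0$ steps have been taken:
   - Draw $\tau_k$ uniformly from the $m_k$ steps of the epoch.
   - **For** each step $t$ of the epoch:
     - If $t=\tau_k$, set $y_k=x_t$ and let $v_t^k$ be the mean of $B_k$ stochastic gradients at $y_k$.
     - Set $g_t=\sum_{j=1}^W\omega_jv_t^{k-j}$ and $x_{t+1}=x_t-\eta g_t$.
     - For each existing anchor $i\in\{k-W,\dots,k\}$, draw a fresh $\xi$ and set $v_{t+1}^i=v_t^i+\gamma\big(C_\xi(x_{t+1},y_i)-C_\xi(x_t,y_i)\big)$.
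4. **Output:** $\hat x\sim\mathrm{Unif}\{x_0,\dots,x_{T-1}\}$, where $T$ is the number of steps taken.

---

**Theorem 1.** *Let Assumptions 1–3 hold, and let the correction be $(\gamma,\rho,\zeta)$-similar with $\kappa:=1-\sqrt2\rho>0$. For an integer $m\ge1$, set*

$$W=\Big\lceil\frac4\kappa\Big\rceil,\qquad M=(W+1)m,\qquad \Lambda=\gamma\delta\sqrt M+\zeta M,\qquad \eta=\frac1{2L+4\Lambda/\sqrt\kappa},$$

$$B=\max\Big\{1,\Big\lceil\frac{144\sigma^2}{\kappa^2\epsilon^2}\Big\rceil\Big\},\qquad T_0=\Big\lceil6W^2m+\frac{12\Delta}{\kappa\eta\epsilon^2}+\frac{72W^3L\Delta}{\kappa^2\epsilon^2}\Big\rceil .$$

*Then Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. Its cost is as follows, where $\mathcal O_\kappa$ hides factors polynomial in $1/\kappa$.*

*(a) If $\epsilon\le\sigma$ and $m=B$, the total number of calls is*

$$\mathcal O_\kappa\left(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta}{\epsilon^2}+\frac{\gamma\delta\Delta\sigma}{\epsilon^3}+\frac{\zeta\Delta\sigma^2}{\epsilon^4}\right).\tag{7}$$

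*(b) If $\delta=\zeta=0$, $\epsilon^2\le L\Delta$ and $m=\lceil L\Delta/\epsilon^2\rceil$, the algorithm makes $\mathcal O_\kappa(L\Delta/\epsilon^2)$ correction calls and*

$$\mathcal O_\kappa\left(\frac{\sigma^2}{\epsilon^2}+\log\frac{2L\Delta}{\epsilon^2}\right)$$

*gradient calls.*

Taking $\rho=0$ and $\zeta=|\gamma-1|L$ in (7) recovers the form of (3). The new feature is that the relative bias contributes no $\epsilon^{-4}$ term. With $\zeta=0$, (7) is the rate of unbiased variance reduction. For zero-respecting methods, that rate is optimal whenever it improves on SGD (Fradin et al., 2026, Theorem 3.2).

Beating $\epsilon^{-4}$ does not require the full strength of Assumption 3.

**Corollary 1.** *In Theorem 1, let $\zeta=0$ and $\epsilon\le\sigma$, and replace Assumption 3 by $\mathbb E\|Z_\xi(x,y)\|^2\le\delta^2\|x-y\|^2$. Then a minibatch version of Algorithm 1 attains $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ with*

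$$\mathcal O_\kappa\left(\frac{\sigma^2}{\epsilon^2}+\frac{(L+\gamma\delta)\Delta\sigma^{4/3}}{\epsilon^{10/3}}\right)$$

*calls.*

## 7. Sharpness of the Threshold

Call an algorithm *admissible* if it starts at $x_0=0$ and belongs to one of two classes.

- It is *zero-respecting*: its queries and output are supported on coordinates that were nonzero in some earlier reply. Algorithm 1 is of this type.
- It is an arbitrary randomized algorithm whose number of calls, query norms and output norm are bounded, whatever replies it receives. These bounds may depend on every problem parameter except the dimension.

Correction calls are free in the next theorem. A gradient call may also evaluate its sample at two points, so the usual correction of MARS remains available.

**Theorem 2.** *Let $L,\Delta,\epsilon>0$ and $\sigma\ge0$. In each case below, there is a constant $c>0$ with the following property. Suppose that $\epsilon^2\le cL\Delta$ and that an admissible algorithm makes at most $N$ gradient calls. Then there is an instance satisfying Assumptions 1 and 2 and $f(0)-f_{\inf}\le\Delta$, with a deterministic $(1,\rho,0)$-similar correction, on which*

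$$\mathbb P\big(\|\nabla f(\hat x)\|\ge2\epsilon\big)\ge2/3 .$$

*(a) $\rho>1/\sqrt2$ and $N\le c\,\frac{L\Delta}{\epsilon^2}\big(1+\frac{\sigma^2}{\epsilon^2}\big)$, where $c$ depends only on $\rho$.*

*(b) $\rho=1/\sqrt2$ and $N\le c\sqrt{L\Delta}/\epsilon$, where $c$ is absolute.*

*(c) $\rho>0$, every requested correction has $\|x-y\|\le\lambda\epsilon/L$, and $N\le c\,\frac{L\Delta}{\epsilon^2}\big(1+\frac{\sigma^2}{\epsilon^2}\big)$, where $c$ depends only on $\rho$ and $\lambda$.*

SGD matches (a) without using the correction. Part (c) applies to (2), for every $\gamma$ and $\beta$, whenever its steps have length $\mathcal O(\epsilon/L)$. The theorem is a worst-case statement over Definition 1, and a particular compressor may be more useful than it suggests.

The difficulty in the proof is that the algorithm chooses the pair $(x,y)$. It can try to cancel every known coordinate of $d(x,y)$, which would force the correction to expose the hidden one. Our function rules this out for all pairs at once.

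### 7.1. Objectives with Quadratic Growth

The hard instances have unbounded sublevel sets. Some lack of growth is necessary, as the next result shows.

**Proposition 1.** *Let Assumption 1 hold, let gradients be exact, and let the correction be deterministic and $(\gamma,\rho,0)$-similar with $\rho<1$. Suppose that $\epsilon^2\le L\Delta$ and that, for some $\mu>0$ and $\Gamma\ge0$,*

$$f(x)-f_{\inf}\ge\frac\mu2\|x-x_0\|^2-\Gamma\quad\text{for all }x.$$

*Then $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ can be achieved in $\big\lceil\frac2{1-\rho^2}\log\frac{4L\Delta}{\epsilon^2}\big\rceil$ rounds. Each round uses one gradient call and*

$$T=\Big\lceil\frac{L}{(1-\rho^2)^2}\Big(\frac2\mu+\frac{8(\Delta+\Gamma)}{\epsilon^2}\Big)\Big\rceil$$

*correction calls.*

No such result is possible at $\rho=1$, because $C\equiv0$ then satisfies (4) and carries no information.

## 8. Conclusion

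For smooth objectives that are bounded below, a scaled correction restores the rate of variance reduction when its relative bias is below $1/\sqrt2$ and its noise satisfies Assumption 3. Above that value, no admissible algorithm improves on SGD in the worst case. The role of the scale $\gamma$ is to bring the bias below this threshold.

We have not determined the exact rate at $\rho=1/\sqrt2$, or whether $\epsilon^{-3}$ is attainable under the weaker noise assumption of Corollary 1. Our lower bound does not cover randomized algorithms whose query norms grow with the dimension, unless they are zero-respecting. We also make no claim that (4) holds in neural network training.

## A. Proof of Lemma 1

Put $S=\sum_k\|u_k\|^2$ and $I=\sum_k\sum_j\omega_j\langle u_k,u_{k-j}\rangle$. Expanding the square and using (5),

$$0\le\sum_k\|u_k+u_{k-1}+\dots+u_{k-W}\|^2=(W+1)S+W(W+1)I .$$

Hence $I\ge-S/W$. The left side of the lemma equals $2S-2I$, which proves it. $\square$

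## B. Convergence Results of Anchored MARS

We use the standard consequence of smoothness that, for $x^+=x-\eta g$,

$$f(x^+)\le f(x)-\frac\eta2\|\nabla f(x)\|^2+\frac\eta2\|g-\nabla f(x)\|^2-\frac\eta2(1-L\eta)\|g\|^2.\tag{8}$$

Smoothness also gives $\|\nabla f(x_0)\|^2\le2L\Delta$.

### B.1. Proof of Theorem 1

Let $J$ be the number of epochs. Both $J$ and $T$ are deterministic, and $T_0\le T\le T_0+m\le2T_0$. For a random sequence $(u_t)_{t<T}$, write $[u]:=(\sum_{t<T}\mathbb E\|u_t\|^2)^{1/2}$. Put

$$\mathsf S=[\nabla f(x_t)],\qquad\mathsf G=[g_t],\qquad\mathsf E=[g_t-\nabla f(x_t)].$$

These are finite, by induction on $t$ using (4) and Assumptions 1–3. We set $g_s=0$ for $s<0$. Summing (8) with $\eta\le1/(2L)$ gives

$$\mathsf S^2+\tfrac12\mathsf G^2\le\frac{2\Delta}\eta+\mathsf E^2.\tag{9}$$

**Step 1) The schedule.** By (6), $m_{k+1}\le(1+W^{-2})m_k$. Therefore

$$1\le\sqrt{m_k/m_{k-j}}\le e^{1/(2W)}\le1+1/W\qquad(1\le j\le W).\tag{10}$$

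Successive lengths below $m$ grow by a factor of at least $1+1/(2W^2)$. So at most $1+3W^2\log m$ epochs are shorter than $m$, and summing a geometric series gives

$$\sum_{k\ge1:\,m_k<m}\sqrt{m_k/m}\le6W^2.\tag{11}$$

**Step 2) The noise.** Let $p_i=\nabla f(y_i)$ and $e_t^i=v_t^i-p_i-\gamma C(x_t,y_i)$. For $t$ in epoch $k$,

$$g_t-\nabla f(x_t)=\underbrace{\sum_j\omega_je_t^{k-j}}_{=:e_t}+\underbrace{\sum_j\omega_j\big(\gamma C(x_t,y_{k-j})-d(x_t,y_{k-j})\big)}_{=:b_t}.$$

By (4), $C(y,y)=0$. Hence $e^i$ has mean square at most $\sigma^2/B_i$ when its anchor is created.

Conditionally on the times $(\tau_k)$, the later increments of $e^i$ are martingale differences. By Assumption 3, the increment at step $s$ has conditional variance at most $\gamma^2\delta^2\eta^2\|g_s\|^2$. Every anchor in use is at most $M$ steps old, so Jensen's inequality gives

$$\mathbb E\|e_t\|^2\le\frac{\sigma^2}{B_{k-W}}+\gamma^2\delta^2\eta^2\sum_{s=t-M}^{t-1}\mathbb E\|g_s\|^2 .$$

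By (10), (11) and $T\ge6W^2m$,

$$\sum_{k=1}^J\frac{m_k}{B_{k-W}}\le\frac2B\sum_{k=1}^J\sqrt{m\,m_k}\le\frac2B(T+6W^2m)\le\frac{4T}B .$$

Consequently,

$$[e]\le\sqrt{4T\sigma^2/B}+\gamma\delta\eta\sqrt M\,\mathsf G.\tag{12}$$

**Step 3) The bias.** For $t$ in epoch $k$, (4) and Jensen's inequality give

$$\|b_t\|\le\rho\Big(\sum_j\omega_j\|\nabla f(x_t)-p_{k-j}\|^2\Big)^{1/2}+\zeta\eta\sum_{s=t-M}^{t-1}\|g_s\| .$$

Anchor $k$ is not used during epoch $k$. Thus $\tau_k$ is independent of the iterates of that epoch and of the earlier anchors. It follows that

$$\sum_{t\in\text{epoch }k}\mathbb E\|\nabla f(x_t)-p_{k-j}\|^2=m_k\,\mathbb E\|p_k-p_{k-j}\|^2,\qquad\sum_{k=1}^Jm_k\,\mathbb E\|p_k\|^2=\mathsf S^2 .$$

Therefore $[b]\le\rho\mathsf D+\zeta\eta M\mathsf G$, where $\mathsf D^2=\sum_{k=1}^J\sum_j\omega_jm_k\,\mathbb E\|p_k-p_{k-j}\|^2$.

We apply Lemma 1 in the Hilbert space of square-integrable random vectors. Take $u_k=\sqrt{m_k}\,p_k$ for $1-W\le k\le J$, and $u_k=0$ otherwise. Then

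$$\sum_k\mathbb E\|u_k\|^2\le\mathsf S^2+2W^3L\Delta,$$

$$\sqrt{m_k}\,(p_k-p_{k-j})=(u_k-u_{k-j})-\big(\sqrt{m_k/m_{k-j}}-1\big)u_{k-j}\qquad(1\le k\le J).$$

Lemma 1, (10) and the triangle inequality yield

$$\mathsf D\le\Big(\sqrt{2+2/W}+\frac1W\Big)\Big(\sum_k\mathbb E\|u_k\|^2\Big)^{1/2}\le\sqrt2\Big(1+\frac2W\Big)\Big(\mathsf S+\sqrt{2W^3L\Delta}\Big).$$

Since $\sqrt2\rho(1+2/W)\le(1-\kappa)(1+\kappa/2)\le1-\kappa/2$, we obtain

$$[b]\le(1-\kappa/2)\,\mathsf S+\sqrt{2W^3L\Delta}+\zeta\eta M\mathsf G.\tag{13}$$

**Step 4) Convergence.** By (12) and (13), $\mathsf E\le(1-\kappa/2)\mathsf S+X$, where

$$X=\sqrt{4T\sigma^2/B}+\sqrt{2W^3L\Delta}+\eta\Lambda\mathsf G .$$

Convexity of the square gives $\mathsf E^2\le(1-\kappa/2)\mathsf S^2+(2/\kappa)X^2$. Substituting in (9),

$$\frac\kappa2\mathsf S^2+\frac12\mathsf G^2\le\frac{2\Delta}\eta+\frac6\kappa\Big(\frac{4T\sigma^2}B+2W^3L\Delta+\eta^2\Lambda^2\mathsf G^2\Big).$$

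Because $\eta^2\Lambda^2\le\kappa/16$, the terms in $\mathsf G$ can be dropped. Thus

$$\mathbb E\|\nabla f(\hat x)\|^2=\frac{\mathsf S^2}T\le\frac{4\Delta}{\kappa\eta T}+\frac{48\sigma^2}{\kappa^2B}+\frac{24W^3L\Delta}{\kappa^2T}\le\epsilon^2,$$

since each term is at most $\epsilon^2/3$.

**Step 5) Cost.** There are at most $(W+1)T$ correction calls. By Step 1, the number of gradient calls is

$$\sum_{k=0}^JB_k\le J+1+B\Big(1+6W^2+\frac Tm\Big)=\mathcal O_\kappa\Big(B+\log m+\frac{BT}m\Big).$$

Moreover,

$$T=\mathcal O_\kappa\Big(m+\frac{(L+\gamma\delta\sqrt m+\zeta m)\Delta}{\epsilon^2}\Big).$$

The two stated choices of $m$ give (a) and (b). $\square$

### B.2. Proof of Corollary 1

Take $m=\lceil B^{1/3}\rceil$, and let $\hat p_i$ be the batch estimate of $\nabla f(y_i)$. Replace the recursion by

$$v_t^i=\hat p_i+\frac\gamma{m^2}\sum_{l=1}^{m^2}C_{\xi_l}(x_t,y_i),$$

with fresh samples at each step. Then

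$$\mathbb E\|e_t^i\|^2\le\frac{\sigma^2}{B_i}+\frac{\gamma^2\delta^2}{m^2}\,\mathbb E\|x_t-y_i\|^2 .$$

Since $\|x_t-y_i\|\le\eta\sum_{s=t-M}^{t-1}\|g_s\|$, inequality (12) holds with $M/m=W+1$ in place of $\sqrt M$. The rest of the proof applies with $\Lambda=\gamma\delta(W+1)$.

This gives $T=\mathcal O_\kappa(m+(L+\gamma\delta)\Delta/\epsilon^2)$. The total number of calls is $\mathcal O_\kappa(B+m^2T+BT/m)$, which is the claimed bound. $\square$

## C. The Lower Bound

### C.1. The Hard Function

The function has $K$ stages, and stage $j$ has two coordinates $(w_j,z_j)$. Once the earlier stages are complete, a gentle slope appears along $w_j$. Moving along $w_j$ triggers a steep slope along $z_j$. When $z_j$ approaches 1, the stage is complete and the function stops depending on $w_j$. The correction will hide the gentle slope.

Set $a=1/10$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, is nonincreasing on $[0,\infty)$, and has $|\chi'|\le2$. The parameters are an integer $K\ge1$, a number $q\in(0,1]$, and

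$$H\ge H_0:=2040\max\{1,\|\chi''\|_\infty\},\qquad A=1020H .$$

Define smooth functions $b,\psi,s$ by $b(0)=0$ and

$$b'(z)=(z-1)\Big(1-\chi\Big(\frac za\Big)\Big),\qquad\psi(w)=\operatorname{sign}(w)\Big(1-\chi\Big(\frac wa\Big)\Big),\qquad s(w)=w\,\chi\Big(\frac w{2a}\Big).$$

Note that $\psi$ is nondecreasing, $|\psi|$ is smooth, and $|s|\le4a$.

For $|t|\le1$, let

$$h(r,t)=\max_{v\in\mathbb R}\Big\{vr-\frac{v^2}{2A}-t\,\chi(v/H)\Big\},\qquad V(r,t)=h(r,t)-\frac A2r^2 .$$

By the choice of $H_0$, the second derivative of the maximand lies in $[-\frac3{2A},-\frac1{2A}]$. So the maximizer $v=v(r,t)$ is unique and smooth, and it solves $r=v/A+t\chi'(v/H)/H$. The envelope theorem gives the key identity

$$h_r=v,\qquad h_t=-\chi(h_r/H).\tag{14}$$

The equation for $v$ has the following consequences.

- For $|r|\le H/A$, we have $v=Ar$ and $V=-t$.
- For $|r|\ge2H/A$, and in particular for $|r|\ge a/2$, we have $v=Ar$ and $V=0$.
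- Everywhere, $|V|\le1$, $|V_r|\le2A/H$, $0<v_r\le2A$ and $|v_t|\le4A/H$.

For $x=(w,z)\in\mathbb R^{2K}$, let $r_j=(\sum_{i<j}(z_i-1)^2)^{1/2}$, so that $r_1=0$. Define

$$P_j=\chi\Big(\frac{z_j}{2a}\Big)\Big[V\big(r_j,q^js(w_j)\big)-2H\,\chi\Big(\frac{r_j}a\Big)\big(\psi(w_j)+|\psi(w_j)|\,z_j\big)\Big],$$

$$F_0=A\sum_{j=1}^Kb(z_j),\qquad P=\sum_{j=1}^KP_j,\qquad F=F_0+P .$$

**Lemma 2.** *The function $F$ is smooth, and $\|\nabla_zP\|\le100H$. There is an absolute constant $C_0\ge1$ such that*

$$\|\nabla P\|\le C_0H,\qquad\|\nabla^2F\|\le C_0H,\qquad F(0)-\inf F\le C_0HK .$$

*Proof.* The term $P_j$ is supported in $\{|z_j|\le4a,\ r_j\le2a\}$. These closed sets are pairwise disjoint, because $r_j\le2a$ forces $z_i\ge1-2a>4a$ for $i<j$. It therefore suffices to bound one term.

The part containing $V$ has $z$-gradient of norm at most $10+2A/H\le14H$. The other part has $z$-gradient of norm at most $2H\,((10+20)\cdot1.4+1)=86H$.

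Both radial factors are constant in $r_j$ on $r_j\le1/1020$, so $P_j$ is smooth. The bounds above and (14) show that $P_j$ and its first two derivatives are $\mathcal O(H)$, uniformly in $j$ and $K$. Finally, $b''$ is bounded and $\inf b\ge-1/2$. $\square$

Write $\chi_x:=\chi(\|\nabla_zF(x)\|/H)$.

**Lemma 3.** *Suppose that some $z_j<1/2$, and let $j$ be the first such index. Then $|\partial_{w_j}F(x)|\ge q^j\chi_x$. In particular, $\|\nabla F(x)\|\ge q^K$.*

*Proof.* We may assume $\|\nabla_zF\|<2H$, since otherwise $\chi_x=0$. Lemma 2 then gives

$$\|(b'(z_i))_{i}\|<102H/A=a .$$

We have $b'(z)=z-1$ whenever $|z|\ge2a$. Hence $|z_j|<2a$ and $r_j<a$. Near $x$, up to an additive constant,

$$F=h\big(r_j,q^js(w_j)\big)+A\sum_{i\ge j}b(z_i)-2H\big(\psi(w_j)+|\psi(w_j)|\,z_j\big).\tag{15}$$

As $b'(z_j)\le0$, we get $\partial_{z_j}F\le-2H|\psi(w_j)|$. So $|\psi(w_j)|<1$, which implies $|w_j|<2a$ and $s'(w_j)=1$. By (14) and (15),

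$$-\partial_{w_j}F=q^j\chi(v/H)+2H\psi'(w_j)\big(1+\operatorname{sign}(w_j)z_j\big)\ge q^j\chi(v/H).$$

Here $|v|=\|\nabla_{z_{<j}}F\|\le\|\nabla_zF\|$, so $\chi(v/H)\ge\chi_x$.

For the last claim, either $\|\nabla_zF\|\ge H\ge1$ or $\chi_x=1$. $\square$

### C.2. Hiding the Next Coordinate

For $1\le k\le K+1$, let

$$\Omega_k=\{x:\ |w_i|<a\text{ and }|z_i|<a\text{ for all }i\ge k\}.$$

These sets increase with $k$, and $\Omega_{K+1}=\mathbb R^{2K}$.

**Lemma 4.** *Let $k\le K$. On $\Omega_k$, the gradient $\nabla F_0$ is supported on the stages below $k$, and $\nabla F$ is supported on those stages and $w_k$.*

*For $x,y\in\Omega_k$, let $d=\nabla F(x)-\nabla F(y)$, and obtain $d'$ from $d$ by setting the coordinate $w_k$ to zero. Then*

$$|d_{w_k}|\le\sqrt{q^2+4/H^2}\,\|d'\| .$$

*If also $\|x-y\|\le a/2$, then $|d_{w_k}|\le(2/H)\|d'\|$.*

*Proof.* On $\Omega_k$, we have $b'(z_i)=0$ for $i\ge k$, $P_j=0$ for $j>k$, and $P_k=V(r_k,q^kw_k)$. This proves the statements about supports.

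Call $x\in\Omega_k$ *near* if $r_k<a$, and *far* otherwise. Around a near point, $F=h(r_k,q^kw_k)$ up to a constant. So (14) gives

$$\partial_{w_k}F(x)=-q^k\chi_x,\qquad\nabla_{w_{<k}}F(x)=0.\tag{16}$$

At a far point $y$, we have

$$\partial_{w_k}F(y)=0,\qquad\|\nabla_{w_{<k}}F(y)\|\ge q^{k-1}\chi_y.\tag{17}$$

The first relation holds because $V=0$ for $r\ge a/2$. For the second, apply Lemma 3, whose index satisfies $j\le k$. If $j<k$, it gives the inequality directly. If $j=k$, it gives $\chi_y=0$.

Since $\chi$ is 2-Lipschitz, $|\chi_x-\chi_y|\le(2/H)\|d_z\|$. There are three cases.

- If both points are far, then $d_{w_k}=0$.
- If both are near, then (16) gives $|d_{w_k}|\le(2/H)\|d_z\|$.
- If $x$ is near and $y$ is far, then (16), (17) and the Cauchy–Schwarz inequality give

$$|d_{w_k}|=q^k\chi_x\le q^k\chi_y+\frac2H\|d_z\|\le q\|d_{w_{<k}}\|+\frac2H\|d_z\|\le\sqrt{q^2+4/H^2}\,\|d'\| .$$

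The remaining case is symmetric to the third.

Finally, if $d_{w_k}\ne0$, then one of the points has $r_k<a/2$. When $\|x-y\|\le a/2$, both points are then near, and the second case applies. $\square$

### C.3. Proof of Theorem 2

**Step 1) Parameters.** Set

$$K=\Big\lfloor\frac{L\Delta}{16C_0^2H^2\epsilon^2}\Big\rfloor,\qquad\ell=\frac{4C_0H\epsilon}L,\qquad\frac1\pi=1+\frac{\sigma^2}{16C_0^2H^2\epsilon^2},$$

where $H$ and $q$ are chosen as follows.

- In (a), $q=1$ and $H=\max\{H_0,(\rho^2-1/2)^{-1/2}\}$.
- In (b), $H=(L\Delta/\epsilon^2)^{1/4}$ and $q=\sqrt{1-4/H^2}$.
- In (c), $q=1$ and $H=\max\{H_0,2/\rho,5\lambda\}$.

For small enough $c$, we have $H\ge H_0$, $K\ge1$ and $N\le K/(4\pi)$ in every case. Also $q^K\ge1/2$. In (b), this follows from $q^K\ge1-4K/H^2\ge3/4$.

**Step 2) The instance.** Split $\mathbb R^n$ into $2K$ blocks of dimension $D$, and choose one unit vector in each block. These vectors are the columns of an isometry $U:\mathbb R^{2K}\to\mathbb R^n$. Write $\bar x=U^\top x/\ell$. For $\xi\sim\mathrm{Bernoulli}(\pi)$, let

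$$f_\xi(x)=4\epsilon\ell\Big(F_0(\bar x)+\frac\xi\pi P(\bar x)\Big),\qquad f(x)=4\epsilon\ell\,F(\bar x).$$

By Lemma 2, $f$ is $L$-smooth, its initial gap is at most $\Delta$, and the gradient variance is at most $16\epsilon^2C_0^2H^2(1/\pi-1)=\sigma^2$. By Lemma 3,

$$\bar x\in\Omega_K\quad\Longrightarrow\quad\|\nabla f(x)\|\ge2\epsilon.\tag{18}$$

Given $x$ and $y$, let $k$ be the smallest index with $\bar x,\bar y\in\Omega_k$. Define $C(x,y)=4\epsilon Ud'$, with $d'$ as in Lemma 4 for the pair $(\bar x,\bar y)$. If $k=K+1$, let $C(x,y)=d(x,y)$. In case (c), also let $C(x,y)=d(x,y)$ whenever $\|x-y\|>\lambda\epsilon/L$.

By Lemma 4, the squared relative error of $C$ is at most

$$\frac{q^2+4/H^2}{1+q^2+4/H^2}.$$

In (a), this is at most $1/2+1/H^2\le\rho^2$. In (b), it equals $1/2$. In (c), a coordinate is removed only when $\|\bar x-\bar y\|\le\lambda/(4C_0H)\le a/2$, so the relative error is at most $2/H\le\rho$. The correction is therefore $(1,\rho,0)$-similar in every case.

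**Step 3) Progress.** Let $k_t$ be one plus the number of gradient calls before call $t$ that drew $\xi=1$, capped at $K+1$. Call the stages below $k_t$ *open*, and treat the output as a final query. Lemma 4 and the definition of $C$ give the following property.

> If the points queried at call $t$ satisfy $\bar x\in\Omega_{k_t}$, then the reply is supported on the blocks of the stages below $k_{t+1}$.

In case (c), this uses the restriction on the requested pairs.

The expected number of draws with $\xi=1$ is at most $N\pi\le K/4$. By Markov's inequality, stage $K$ never opens, with probability at least $3/4$. In view of (18), it remains to show that all queries satisfy $\bar x\in\Omega_{k_t}$, except with probability at most $1/12$.

For a zero-respecting algorithm, take $D=1$ and $U=I$. The claim then holds surely, by induction on $t$.

**Step 4) Randomized algorithms.** Suppose that the algorithm uses at most $N_0$ points, including its output, all of norm at most $R$. Choose the columns of $U$ independently and uniformly on the unit spheres of their blocks.

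Consider a modified run in which reply $t$ is projected onto the blocks of the stages below $k_{t+1}$. Fix a column $u$. Condition on the other columns, the Bernoulli draws and the algorithm's randomness. Until the stage of $u$ opens, the modified run depends on $u$ only through its inner products with the queried points.

Apply Gram–Schmidt to the parts of these points that lie in the block of $u$. This gives orthonormal vectors $e_1,e_2,\dots$, at most $N_0$ in number. Each $e_i$ is determined by $\langle u,e_1\rangle,\dots,\langle u,e_{i-1}\rangle$. Given these numbers, the remaining component of $u$ is rotation invariant in the orthogonal complement of $e_1,\dots,e_{i-1}$. Hence

$$\mathbb E\sum_i\langle u,e_i\rangle^2\le\frac{N_0}{D-N_0}.$$

A query with $|\langle u,x\rangle|\ge a\ell$ forces $\sum_i\langle u,e_i\rangle^2\ge(a\ell/R)^2$. By Markov's inequality and a union bound over the columns, some query of the modified run violates $\bar x\in\Omega_{k_t}$ with probability at most

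$$\frac{2KR^2N_0}{a^2\ell^2(D-N_0)}.$$

This is at most $1/12$ for large $D$.

When there is no violation, the property in Step 3 shows by induction that the true and modified runs coincide. So $\|\nabla f(\hat x)\|\ge2\epsilon$ with probability at least $3/4-1/12=2/3$, averaged over $U$. The same bound therefore holds for some fixed $U$. $\square$

## D. Proof of Proposition 1

Start with the anchor $y=x_0$. In each round, compute $p=\nabla f(y)$ and take $T$ steps from $x_0$:

$$x_{t+1}=x_t-g_t/L,\qquad g_t=(1-\rho^2)p+\gamma C(x_t,y).$$

The next anchor is drawn uniformly from $x_0,\dots,x_{T-1}$. The output is the last anchor.

Let $\tilde f(x)=f(x)-\rho^2\langle p,x-x_0\rangle$ and $G_t=\nabla f(x_t)$. Then $g_t-\nabla\tilde f(x_t)=\gamma C(x_t,y)-d(x_t,y)$. Applying (8) to $\tilde f$ and using (4),

$$2L\big(\tilde f(x_t)-\tilde f(x_{t+1})\big)\ge\|G_t-\rho^2p\|^2-\rho^2\|G_t-p\|^2=(1-\rho^2)\big(\|G_t\|^2-\rho^2\|p\|^2\big).$$

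The growth condition gives $\tilde f(x_0)-\inf\tilde f\le\Delta+\Gamma+\|p\|^2/(2\mu)$. Summing over $t$, the gradient $p^+$ at the next anchor satisfies

$$\mathbb E\big[\|p^+\|^2\mid y\big]\le\rho^2\|p\|^2+\frac{2L(\Delta+\Gamma)+L\|p\|^2/\mu}{(1-\rho^2)T}\le\frac{1+\rho^2}2\|p\|^2+\frac{1-\rho^2}4\epsilon^2 .$$

After $k$ rounds, the mean squared gradient at the anchor is therefore at most

$$2L\Delta\,e^{-k(1-\rho^2)/2}+\frac{\epsilon^2}2 .$$

This is at most $\epsilon^2$ for the stated number of rounds. $\square$
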